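# Odd Cycles Meet Dominance: A Short Proof of the Limitation of General Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Skew-symmetric embeddings can express cyclic preferences, but Huang et al. (2026) state that in no fixed dimension can they accommodate a dominant candidate above every cycle. We give a short proof of this theorem. In dimension $2d$, take a cycle of $2d+1$ candidates in which non-neighbours tie. Their vectors satisfy a linear relation, the odd length forces all its coefficients to have one sign, and so no vector beats them all. The proof uses no spectral decomposition, polar coordinates or sign-rank bound. It excludes every embedding of the cycle, whereas the original argument treats one fixed embedding. We also show that the example is as small as possible and that ties can be avoided. For completeness, we give direct proofs of that paper's decomposition and convergence theorems.

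## 1. Introduction

Aligning a language model with human judgments requires a model of pairwise preference. The Bradley–Terry (BT) model (Bradley & Terry, 1952) compares scalar rewards, so it cannot express a cycle. The General Preference Model (GPM) (Zhang et al., 2025) assigns each response a vector in $\mathbb R^{2d}$ and compares responses through a skew-symmetric bilinear form, which makes cycles possible.

Huang et al. (2026) ask whether GPM can express a cycle together with a candidate that beats all its members. Their main structural result, Theorem 4.7, says that this is possible exactly when $d>1$, and that for every $d$ some cycle makes it impossible. This limitation is the motivation for their Hybrid Reward-Cyclic (HRC) model. Their proof puts the score matrix in spectral normal form, passes to polar coordinates, and studies a sum of sinusoids for one chosen embedding of a cycle.

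We replace that analysis with a linear dependence. Any $2d+1$ vectors in $\mathbb R^{2d}$ satisfy a nontrivial relation $\sum_i c_i\mathbf v_i=\mathbf 0$. If each candidate interacts only with its two neighbours on the cycle, then $c_{j-1}$ and $c_{j+1}$ have the same sign. Steps of two visit every position of an odd cycle, so all the coefficients have the same sign. This rules out a dominant candidate.

Our contributions are the following:

- We give an **elementary proof of the limitation theorem** (Theorem 4.2), valid for every embedding and every skew-symmetric form.
- We show that the counterexample has **minimum size** (Proposition 4.3) and that there is also a counterexample **without ties** (Proposition 4.4). The main proof uses neither fact.
- We include **self-contained proofs of the remaining theorems** of Huang et al. (Theorems 4.1 and 5.1). These are compact forms of standard arguments, and we claim no new idea for them.

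## 2. Related Work

### 2.1. Skew-Symmetric Representations of Preferences

Balduzzi et al. (2019) decompose symmetric zero-sum games into transitive and cyclic parts. Bertrand et al. (2023) analyse the planar model and rank players by the ratio of their two coordinates. We use the same ratio for $d=1$. For the positive result when $d>1$, we keep the construction of Huang et al. (2026). Vadori & Savani (2023) study representations that preserve wins, losses and ties, which is the notion adopted here.

The closest earlier obstruction is due to Rajkumar et al. (2021). They observe that a tournament admits no dominant vertex if all its representations positively span the space, and they apply this to the triangle in the plane. In general dimension they exclude doubly regular tournaments on order $d^2$ vertices with a dominant vertex added, using the spectral bound of Forster (2002). Our proof likewise uses a positive relation as the obstruction, but obtains it from a two-term equation on $2d+1$ candidates.

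It is known in evolutionary game theory that a positively weighted odd directed cycle has a strictly positive kernel vector. Geiger et al. (2018) record this fact and generalize it using Pfaffians. Our observation is that this fact, reproved below in two lines, gives the limitation theorem in every dimension. Our tie-free variant adapts the classical argument that homogeneous halfspaces in $\mathbb R^m$ cannot realize all sign patterns on $m+1$ points (Cover, 1965).

### 2.2. Self-Play Alignment

Wu et al. (2025) derive the convergence of self-play preference optimization from the multiplicative weights bound of Freund & Schapire (1999). Huang et al. (2026) use the same bound for time-varying preferences. We run the underlying potential argument directly, using skew-symmetry to bound the normalizing constant.

## 3. Preliminaries

We fix a prompt and omit it from the notation.

### 3.1. Preference Models

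A preference score is a function $s$ with $s(y,y')=-s(y',y)$. It defines $\mathbb P(y\succ y')=\sigma(s(y,y'))$, where $\sigma$ is the logistic function. We write $y\succ y'$ when the score is positive, and call a zero score a *tie*. In GPM, responses are vectors in $\mathbb R^{2d}$ and

$$
s(\mathbf u,\mathbf v)=\mathbf u^\top\mathbf W\mathbf v,\qquad \mathbf W^\top=-\mathbf W .
$$

The *standard form* is $s(\mathbf u,\mathbf v)=\sum_{l=1}^d(u_{2l-1}v_{2l}-u_{2l}v_{2l-1})$.

**Definition 3.1 (Representation).** A *configuration* is a finite set of candidates with an outcome (win, loss or tie) for each pair. It is *represented in $\mathbb R^{2d}$* if some skew-symmetric $\mathbf W$ and some assignment of vectors produce these outcomes.

**Definition 3.2 (Cycle, Ring, Dominance).** A *cycle* is a configuration $C=\{A_1,\dots,A_n\}$, $n\ge3$, with $A_i\succ A_{i+1}$ for all $i$ modulo $n$. It is a *ring* if all other pairs tie. A further candidate $A^*$ is *dominant* if $A^*\succ A_i$ for all $i$.

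Our impossibility results hold for every $\mathbf W$, including gated ones, and our constructions use the standard form. Rescaling vectors by positive numbers changes no outcome, so a unit-norm constraint has no effect on the main theorem.

### 3.2. Preference Games

A policy is a distribution over responses. We extend $\mathbb P$ to policies by taking expectations over independent draws. The *duality gap* of $\bar\pi$ is

$$
\operatorname{Gap}(\bar\pi)=\max_\pi\mathbb P(\pi\succ\bar\pi)-\min_\pi\mathbb P(\pi\prec\bar\pi)
=2\max_y\Big(\mathbb P(y\succ\bar\pi)-\tfrac12\Big). \tag{1}
$$

The second equality follows from $\mathbb P(\pi\prec\bar\pi)=1-\mathbb P(\pi\succ\bar\pi)$ and linearity in $\pi$.

## 4. Cycles and Dominant Candidates

### 4.1. Transitive and Cyclic Components

HRC rests on the following decomposition, due to Balduzzi et al. (2019). Expectations refer to a probability measure on the embedding set, for instance the uniform one. We assume that $\phi$ is integrable, both jointly and in each variable separately.

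> **Theorem 4.1** (Huang et al., Theorems 4.5 and 4.6)**.** Every skew-symmetric $\phi$ has a unique decomposition $\phi=\phi_T+\phi_C$ in which $\phi_T(\mathbf v,\mathbf w)=f(\mathbf v)-f(\mathbf w)$ for some $f$, and $\mathbb E_{\mathbf w}\phi_C(\mathbf v,\mathbf w)=0$ for all $\mathbf v$. If $\phi(\mathbf v,\mathbf w)=r(\mathbf v)-r(\mathbf w)+\mathbf v^\top\mathbf W\mathbf w$ and $\mathbb E\mathbf w=\mathbf 0$, then $\phi_T$ is the BT term and $\phi_C$ is the GPM term.

The proof is in Appendix A.1.

### 4.2. The Limitation of GPM

The main theorem explains why a separate transitive term is useful.

> **Theorem 4.2** (Huang et al., Theorem 4.7)**.** Let $d\ge1$.
>
> - **Existence Condition.** For each $n\ge3$, some cycle of length $n$ can be represented in $\mathbb R^{2d}$ together with a dominant candidate if and only if $d>1$.
> - **Lack of Arbitrariness.** There is a cycle $C$ such that no embedding in $\mathbb R^{2d}$ both preserves $C$ and contains a dominant candidate. The ring of length $2d+1$ is such a cycle.

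The proof is in Appendix A.2.

**Meaning of preservation.** Preserving $C$ means preserving the outcomes of its pairwise comparisons. If only the consecutive comparisons were required, the first part would contradict the second for $d>1$. Requiring exact scores, or freezing the vectors of $C$, only makes representation harder. Theorem 4.2 therefore covers those readings too.

**Comparison with the original argument.** Appendix B.3 of Huang et al. places the same regular polygon in all $d$ coordinate planes and shows that no vector beats all of these particular vectors. The resulting scores are $d\sin(\theta_j-\theta_i)$, where $\theta_i=2\pi i/n$. For $d>1$, the same scores arise from

$$
\mathbf v_i=(\sqrt d\cos\theta_i,\ \sqrt d\sin\theta_i,\ 0,\ 1,\ 0,\dots,0),
$$

and $(0,0,1,0,\dots,0)$ beats every one of these vectors. That example thus excludes a dominant candidate only while its embedding is frozen. The odd ring excludes one in every embedding.

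### 4.3. Size of the Counterexample and the Role of Ties

In our example it is the addition of the dominant candidate that causes the failure, and no shorter cycle would do.

> **Proposition 4.3.** Every configuration with at most $2d+1$ candidates is representable in $\mathbb R^{2d}$. In particular, the ring of length $2d+1$ is representable on its own, and every shorter cycle is representable together with a dominant candidate.

The failure also occurs for strict preferences, if a longer cycle is allowed.

> **Proposition 4.4.** For every $d\ge1$, there is a cycle without ties that is representable in $\mathbb R^{2d}$ on its own, but not together with a dominant candidate.

The proofs are in Appendices A.3 and A.4.

## 5. Self-Play with Time-Varying Preferences

Huang et al. also introduce Dynamic Self-Play Preference Optimization (DSPPO). It uses preference scores $s_t$, with probabilities $\mathbb P_t$, that approach the true score $s$. We work in the setting of their Appendix B.4. The response set is finite, the initial policy $\pi_1$ has full support, and realizability means that the iterates obey

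$$
\pi_{t+1}(y)\propto\pi_t(y)\exp\big(\eta\,\mathbb P_t(y\succ\pi_t)\big). \tag{2}
$$

Put $L=\max_y\log(1/\pi_1(y))$, $\epsilon_t=\max_{y,y'}|s(y,y')-s_t(y,y')|$ and $\bar\pi_T=\frac1T\sum_{t=1}^T\pi_t$.

> **Theorem 5.1** (Huang et al., Theorem 5.3, with constants)**.** For every $\eta>0$,
> $$\operatorname{Gap}(\bar\pi_T)\le\frac{2L}{\eta T}+\frac\eta4+\frac1{2T}\sum_{t=1}^T\epsilon_t .$$
> Hence, if $\eta=\Theta(1/\sqrt T)$ and $\frac1T\sum_t\epsilon_t=O(1/\sqrt T)$, the gap is $O(1/\sqrt T)$.

The proof is in Appendix A.5. It does not need their boundedness assumption on the scores. For a distribution of prompts, apply the bound to each prompt and average.

## 6. Conclusion

The limitation of GPM follows from a dimension count and a parity argument. An odd ring with more members than the dimension has a positive linear relation in every embedding, and a dominant candidate is incompatible with such a relation. This proves the theorem of Huang et al. for all embeddings, with a counterexample of minimum size.

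## Appendix A. The Proofs of Theorems

### A.1. Proof of Theorem 4.1

Let $m(\mathbf v)=\mathbb E_{\mathbf w}\phi(\mathbf v,\mathbf w)$. Skew-symmetry gives $\mathbb Em=0$. For a potential $f$, the residual $\phi(\mathbf v,\mathbf w)-f(\mathbf v)+f(\mathbf w)$ has $\mathbf w$-average $m(\mathbf v)-f(\mathbf v)+\mathbb Ef$. This vanishes for all $\mathbf v$ exactly when $f-m$ is constant. Constants do not affect $\phi_T$, so the decomposition exists and is unique. The last assertion follows from uniqueness and $\mathbb E_{\mathbf w}[\mathbf v^\top\mathbf W\mathbf w]=\mathbf v^\top\mathbf W\,\mathbb E\mathbf w=0$. ∎

### A.2. Proof of Theorem 4.2

Write $\mathbf v_i$ for the vector of $A_i$ and $\mathbf a$ for that of $A^*$.

**Existence Condition.** Let $d=1$, and suppose that $\mathbf a$ is dominant. Choose a multiple $\mathbf b$ of $\mathbf v_1$ with $s(\mathbf a,\mathbf b)=1$. Then $\mathbf a,\mathbf b$ is a basis, and $\mathbf v_i=p_i\mathbf a+q_i\mathbf b$ with $q_i=s(\mathbf a,\mathbf v_i)>0$. The inequality

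$$
0<s(\mathbf v_i,\mathbf v_{i+1})=p_iq_{i+1}-q_ip_{i+1}
$$

says that $p_i/q_i>p_{i+1}/q_{i+1}$. This cannot hold all the way around a cycle.

For $d>1$, use the standard form with

$$
\mathbf v_i=\big(\cos\tfrac{2\pi i}{n},\ \sin\tfrac{2\pi i}{n},\ 0,\ 1,\ 0,\dots,0\big),\qquad \mathbf a=(0,0,1,0,\dots,0).
$$

Then $s(\mathbf v_i,\mathbf v_{i+1})=\sin(2\pi/n)>0$ and $s(\mathbf a,\mathbf v_i)=1$.

**Lack of Arbitrariness.** Let $\mathbf v_1,\dots,\mathbf v_{2d+1}\in\mathbb R^{2d}$ represent the ring. These vectors are linearly dependent, so $\sum_ic_i\mathbf v_i=\mathbf 0$ with some $c_i>0$. Since $A_j$ ties with every candidate except its two neighbours,

$$
0=s\Big(\mathbf v_j,\sum_ic_i\mathbf v_i\Big)=c_{j+1}\underbrace{s(\mathbf v_j,\mathbf v_{j+1})}_{>0}-c_{j-1}\underbrace{s(\mathbf v_{j-1},\mathbf v_j)}_{>0}.
$$

Thus $c_{j-1}>0$ implies $c_{j+1}>0$. Steps of two reach every index modulo $2d+1$, so every $c_i$ is positive. A dominant $\mathbf a$ would now give

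$$
0=s\Big(\mathbf a,\sum_ic_i\mathbf v_i\Big)=\sum_ic_i\,s(\mathbf a,\mathbf v_i)>0,
$$

a contradiction. ∎

### A.3. Proof of Proposition 4.3

This is the usual skew-symmetric elimination. Let $\mathbf M$ be the matrix of outcomes, with entries in $\{1,0,-1\}$. If $M_{jk}\ne0$, let $\mathbf x,\mathbf y$ be columns $j,k$ of $\mathbf M$, and subtract $(\mathbf x\mathbf y^\top-\mathbf y\mathbf x^\top)/M_{jk}$. This clears rows and columns $j$ and $k$, preserves skew-symmetry, and leaves zero rows zero. Repeating, we reach the zero matrix after at most $d$ steps, since there are at most $2d+1$ rows.

After absorbing scalars and padding with zeros, we have

$$
\mathbf M=\sum_{l=1}^d(\mathbf x_l\mathbf y_l^\top-\mathbf y_l\mathbf x_l^\top).
$$

Under the standard form, the vectors $\mathbf v_i=(x_{1i},y_{1i},\dots,x_{di},y_{di})$ have score matrix $\mathbf M$. ∎

### A.4. Proof of Proposition 4.4

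**Construction.** Use the standard form. We choose nonzero vectors one at a time, each from a nonempty open set. The vectors that tie with an earlier choice lie in finitely many hyperplanes, so every choice can be made without creating a tie.

1. Choose a basis $\mathbf u_1,\dots,\mathbf u_{2d}$. Then choose $\mathbf u_0$ with all coordinates negative in this basis, so that $\sum_{i=0}^{2d}\gamma_i\mathbf u_i=\mathbf 0$ with all $\gamma_i>0$. The linear map $\mathbf w\mapsto(s(\mathbf w,\mathbf u_i))_{i=0}^{2d}$ is injective and takes values in the hyperplane $\boldsymbol\gamma^\perp$. By dimension, its image is all of $\boldsymbol\gamma^\perp$.

2. For each nonempty proper subset $S\subset\{0,\dots,2d\}$, this hyperplane contains a vector that is positive on $S$ and negative elsewhere. We can therefore choose $\mathbf w_S$ that beats $\mathbf u_i$ for $i\in S$ and loses to the other $\mathbf u_i$.

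3. List the vectors chosen so far in any cyclic order. Between each consecutive pair $\mathbf u,\mathbf v$, insert a vector $\mathbf z$ with $\mathbf u\succ\mathbf z\succ\mathbf v$. The open set of such vectors is nonempty, because it contains $s(\mathbf u,\mathbf v)(\mathbf u+\mathbf v)$.

The result is a cycle without ties, represented in $\mathbb R^{2d}$.

**Obstruction.** Take any representation of this cycle in $\mathbb R^{2d}$, marked by primes, and suppose that $\mathbf a$ is dominant. Choose a relation $\sum_{i=0}^{2d}c_i\mathbf u_i'=\mathbf 0$ for which $S=\{i:c_i>0\}$ is nonempty. Let $\mathbf w=\mathbf a$ if $S$ contains every index, and $\mathbf w=\mathbf w'_S$ otherwise. Every term of $\sum_ic_i\,s'(\mathbf w,\mathbf u'_i)$ is nonnegative, and the terms with $i\in S$ are positive. But the sum is zero, a contradiction. ∎

### A.5. Proof of Theorem 5.1

Let $G_t(y,y')=\mathbb P_t(y\succ y')-\frac12$, which is skew-symmetric and at most $\frac12$ in absolute value. Let $g_t(y)=\mathbb E_{y'\sim\pi_t}G_t(y,y')$. Then (2) reads $\pi_{t+1}=\pi_te^{\eta g_t}/Z_t$. For independent $y,y'\sim\pi_t$,

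$$
Z_t=\mathbb E\,e^{\eta g_t(y)}\le\mathbb E\,e^{\eta G_t(y,y')}=\mathbb E\cosh\big(\eta G_t(y,y')\big)\le e^{\eta^2/8}.
$$

Here we used Jensen's inequality, then the exchange of $y$ and $y'$, and then $\cosh x\le e^{x^2/2}$. Multiplying the updates gives, for every $y$,

$$
1\ge\pi_{T+1}(y)\ge\exp\Big(-L+\eta\sum_{t=1}^Tg_t(y)-\frac{T\eta^2}{8}\Big).
$$

Since $\sigma$ is $\frac14$-Lipschitz, it follows that

$$
\mathbb P(y\succ\bar\pi_T)-\frac12\le\frac1T\sum_{t=1}^T\Big(g_t(y)+\frac{\epsilon_t}4\Big)\le\frac{L}{\eta T}+\frac\eta8+\frac1{4T}\sum_{t=1}^T\epsilon_t .
$$

Equation (1) now gives the stated bound. ∎
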